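# The Value of Staged Observations in Online Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker who pays for information can order all tests at once or in stages. Staging permits better policies. We show that it also permits much faster learning, even when the goal is only to match the best policy that orders all tests at once. We use the model of Atan and van der Schaar, with $D$ observations, $X$ states per observation, $A$ actions and a fixed budget of $m$ observations. For every number $s$ of stages, we determine the minimax regret against the simultaneous oracle up to logarithmic factors, once $T$ exceeds a polynomial threshold. The regret falls from $\sqrt{AD^mX^mT}$ with one stage to $\sqrt{A(D^mX+DX^m)T}$ with $m$ stages. When $D=X$, it is $\sqrt{AD^{m+\lceil m/s\rceil}T}$. The upper bound makes no structural assumption on the state distribution or the rewards.

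## 1 Introduction

A clinic that is learning which tests to order must also learn how to treat each combination of results. Atan and van der Schaar (2016) model this as a contextual multi-armed bandit with costly observations (CMAB-CO). Their Sim-OOS algorithm buys observations simultaneously, and their Seq-OOS algorithm buys them one at a time. Both regret bounds contain the term $\sqrt{A\Psi_{\rm tot}T}$, where $\Psi_{\rm tot}\asymp D^mX^m$ counts the partial states. This product looks unavoidable: there are about $D^m$ observation sets, and each poses a contextual bandit problem with $X^m$ contexts.

We show that the product is a cost of observing simultaneously. After seeing a first result, a learner can give different follow-up tests to patients with different results. It can then try many observation sets in parallel, each on a slice of the population with few contexts to learn.

The difficulty is that a few slices do not determine the average value of a set. Our algorithm never estimates this average. It keeps each improvement on the slice where it was found. While it trails the best set on average, that set offers an improvement on some slices, and an urn scheme finds such improvements quickly.

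We make three contributions.

1. We give an $s$-stage algorithm with regret $\tilde O(\sqrt{AW_sT})$ against the simultaneous oracle, where $W_s$ is defined in (1). For $D=X$ and $s=m$, this replaces $\Psi_{\rm tot}\asymp D^{2m}$ by $D^{m+1}$.
2. We prove a matching lower bound for every $s$. It covers algorithms that choose the sizes and contents of their stages adaptively.
3. We prove a general lemma for combining learners. With $S$ contexts and $K$ candidate learners per context, matching the best single candidate costs a factor $\sqrt{S+K}$. Treating the contexts separately costs $\sqrt{SK}$.

In medical terms, ordering tests in stages speeds up learning even if the best possible protocol is a fixed panel. The same applies to buying user attributes or commissioning research on an asset.

## 2 Related Work

### 2.1 MAB Literature

The closest work is Atan and van der Schaar (2016). For fixed $m$, Sim-OOS has regret $\tilde O(\sqrt{(A+D^m)(DX)^mT})$. Seq-OOS has regret $\tilde O(\sqrt{(A+DX)(DX)^mT})$ against the stronger sequential oracle. Ghoorchian et al. (2023) extend the simultaneous model to non-stationary rewards and costs.

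One could run a learner for each observation set and combine them (Agarwal et al., 2017; Pacchiano et al., 2020; Cutkosky et al., 2020). The resulting bounds again contain $\sqrt{A(DX)^mT}$. We borrow two devices from this literature: dropping a learner that violates its promised regret bound, and replaying a learner's past policies. Our urn is the success-driven design of Durham et al. (1998). Making many cheap trials and few expensive ones follows Levin (1987).

### 2.2 MDP Literature

Minimax algorithms for episodic MDPs and game trees (Azar et al., 2017; Fiegel et al., 2023; Zhang, 2026) give $\tilde O(\sqrt{A(DX)^mT})$ for CMAB-CO. This is the best earlier guarantee we know of, for any number of stages. The lower bounds in that literature let the adversary choose the MDP or the tree, and they use the best unrestricted policy as the benchmark. They therefore do not apply here.

### 2.3 Budgeted Learning

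Cesa-Bianchi et al. (2011) and Zolghadr et al. (2013) study prediction from limited or costly attributes. Canonne and Gur (2018) prove an adaptivity hierarchy in property testing. Their hierarchy limits adaptivity over the whole run. Our algorithms adapt freely over time, and only adaptivity within one patient is limited.

Our lower bound hides the optimal value of a contextual bandit, a quantity whose estimation Kong et al. (2020) study in linear models. We use moment matching (Lepski et al., 1999), with weights supported on squares as in Špalek (2008).

## 3 Contextual Multi-armed Bandits with Staged Costly Observations

### 3.1 Problem Formulation

There are $D$ observations, each with at most $X\ge2$ states and a known cost $c_i\in[0,1]$. There are $A\ge2$ actions. At each time $t\le T$, a state vector $\phi_t$ is drawn independently from an unknown distribution $p$.

An *$s$-stage algorithm*, where $1\le s\le m$, makes at most $s$ requests at time $t$. Each request names a nonempty set of new observations, whose states are revealed before the next request. The union $\mathcal I_t$ of these sets has at most $m$ elements. The algorithm then takes an action $a_t$ and receives a reward $r_t\in[0,1]$. The law of $r_t$ depends only on $(a_t,\phi_t)$ and has unknown mean $\bar r(a_t,\phi_t)$. The cases $s=1$ and $s=m$ are the protocols of Sim-OOS and Seq-OOS.

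The benchmark is the simultaneous oracle of Atan and van der Schaar, with gain parameter $\beta=1$ as in their theorems. For $\Phi\sim p$, let

$$\rho_m^*=\max_{|\mathcal I|\le m}\Big\{\mathbb E\Big[\max_a\mathbb E[\bar r(a,\Phi)\mid\Phi_{\mathcal I}]\Big]-\sum_{i\in\mathcal I}c_i\Big\},\qquad \operatorname{Reg}_T=T\rho_m^*-\sum_{t=1}^T\Big(r_t-\sum_{i\in\mathcal I_t}c_i\Big).$$

The regret will be governed by

$$W_s=\min_{0=m_0<m_1<\dots<m_s=m}\ \max_{1\le l\le s}\ D^{m_l}X^{m-m_{l-1}}.\tag{1}$$

The $l$th term counts the choices made up to stage $l$, times the outcomes still unknown when stage $l$ is requested. Splitting a stage cannot increase the maximum, so $W_s$ is nonincreasing in $s$. We have

$$W_1=(DX)^m,\qquad W_m=\max(D^mX,\,DX^m),\qquad W_s=D^{m+\lceil m/s\rceil}\ \text{ if }D=X.$$

### 3.2 Urn Observation Selection (Urn-OS) Algorithm

Fix $\delta\in(0,1)$ and put $L=8+\lceil(s+2)\log(5T^2/\delta)\rceil$, so that $L\ge8+\log_2T$.

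A *task* is a family of policies closed under mixing. Each play of a policy yields a fresh payoff in $[0,1]$, whose mean is the *value* of the policy. A learner's rule for its next play, given its history, is itself a policy and can be stored. A *$(C,\gamma)$-learner for the benchmark $v\in[0,1]$* earns payoffs $y_t$ that satisfy, with probability at least $1-\gamma$,

$$\sum_{t\le n}y_t\ge nv-\sqrt{Cn}\qquad\text{for all }n\le T.\tag{2}$$

An *$S\times K$ table* of tasks is a task, played as follows. A row $x$ is drawn from an unknown distribution and revealed. The player picks a column $j$ and plays task $(x,j)$ once. Algorithm 1 combines learners for the entries into a learner for the table.

> **Algorithm 1: Splice**
>
> **Input:** an integer $C\ge L$ and a learner for each entry.
>
> Set $M=L^2(S+K)$, $\lambda=1/(300L)$, $N_1=LCM$, $N_{k+1}=\lfloor(1+\lambda)N_k\rfloor$ and $\epsilon_k=\sqrt{LCM/N_k}$. Give each row a level $b(x)=0$ and an arbitrary *incumbent* column and policy.
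>
> Round $k=1,2,\dots$ lasts $N_k$ plays and proceeds as follows, with $\epsilon=\epsilon_k$.
>
> 1. Reset an urn to one ball per column. Deal the visits to each row cyclically to $L$ *lanes*, with steps $h=\epsilon,2\epsilon,\dots,2^{L-1}\epsilon$. Cut each lane with $h\le1$ into consecutive *slots* of $\tau_h=\lceil C/(\epsilon h)\rceil$ visits.
> 2. When a slot of row $x$ begins, record $b=b(x)$, draw a column $j$ from the urn with replacement, and start a fresh learner for $(x,j)$. This *trial* uses the first $\lceil C/h^2\rceil$ visits of the slot. Abort it as soon as, for some $i$, its first $i$ payoffs sum to less than $i(b+3h)-\sqrt{Ci}$.
> 3. A slot that ends without an abort is a *success*. Add a ball for $j$. If $b+h>b(x)$, set $b(x)=b+h$ and replace the incumbent by column $j$ with the uniform mixture of the trial's policies.
> 4. Play the incumbent at all visits not used by a trial. Discard unfinished slots when the round ends.

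**Lemma 1.** *Let $\gamma\ge e^{-L}$. Suppose each entry $(x,j)$ has a $(C,\gamma)$-learner for a benchmark $v(x,j)$. Then, for an absolute integer $c_0$, Splice is a $\big(c_0L^5(S+K)C,\ 5T^2\gamma\big)$-learner for the benchmark $\max_j\mathbb E_x\,v(x,j)$.*

With $S$ rows, choosing among $S$ columns therefore costs about as much as having one column. Urn-OS arranges the observation sets to use this at every stage.

Take a minimizer of (1) and put $S_l=X^{m_l-m_{l-1}}$. For $|\mathcal I|\le m$, let $\mathcal I^l$ consist of the $\min(m_l,|\mathcal I|)$ smallest elements of $\mathcal I$. The *level-$s$ bundles* are the singletons $\{\mathcal I\}$. For $l=s-1,\dots,1$, group the level-$(l+1)$ bundles by their common prefix $\mathcal I^l$. Cut each group into as few pieces as possible, each with at most $S_l$ bundles. The union of a piece is a *level-$l$ bundle*.

At each time, Urn-OS chooses a level-1 bundle and observes its common prefix $\mathcal I^1$. It then chooses a level-2 bundle inside it, observes $\mathcal I^2\setminus\mathcal I^1$, and so on. Finally it chooses an action. These choices are made by nested copies of Splice, specified in Appendix B.

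### 3.3 Regret Bounds for the Urn-OS Algorithm

**Theorem 1.** *There is an absolute constant $c$ with the following property. For every instance, every $T$ and every $1\le s\le m$, Urn-OS uses at most $s$ stages and satisfies, with probability at least $1-\delta$,*

$$\operatorname{Reg}_T\le m\,(cL)^{3s+5}\sqrt{AW_sT}.$$

All proofs are in the supplementary material. The theorem covers instances in which no sequential policy beats the simultaneous oracle. On those instances it also bounds the regret used to analyze Seq-OOS.

## 4 Lower Bounds for Staged Costly Observations

### 4.1 Hard Instances

Let $m<D$, $Y=\lfloor X/2\rfloor$ and $\ell=32+\lceil m\log_2(3DX)\rceil$. All costs are zero. The states $(U_i,\sigma_i)$ of the observations are independent and uniform on $[Y]\times\{\pm1\}$.

A *site* is a pair $e=(\mathcal I,u)$ with $|\mathcal I|=m$ and $u\in[Y]^{\mathcal I}$. Each site carries a vector $\theta_e\in\mathbb R^A$. Rewards are Bernoulli with

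$$\bar r(a,\Phi)=\frac12+\sum_{|\mathcal I|=m}\sigma_{\mathcal I}\,\theta_{(\mathcal I,U_{\mathcal I})}(a),\qquad\sigma_{\mathcal I}=\prod_{i\in\mathcal I}\sigma_i.\tag{3}$$

Any term with an unobserved sign averages to zero. After fewer than $m$ observations, the reward is therefore a fair coin. An algorithm that observes an $m$-set $\mathcal I$ *visits* the site $e=(\mathcal I,U_{\mathcal I})$, and its reward has mean $\frac12+\sigma_{\mathcal I}\theta_e(a)$. Up to a known flip, this is one pull of a Bernoulli bandit with means $\frac12+\theta_e(a)$. Averaged over the sign, the best action at $e$ exceeds $\frac12$ by

$$F(\theta_e)=\tfrac12\big(\max_a\theta_e(a)-\min_a\theta_e(a)\big).$$

The next lemma gives two kinds of site that differ in value but cannot be told apart without many visits.

**Lemma 2.** *Let $0<\epsilon\le1/(4\ell^2)$. There are distributions $Q_0,Q_1$ on $[-\epsilon\ell^2,\epsilon\ell^2]^A$ such that:*

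1. $\Delta:=\mathbb E_{Q_1}F-\mathbb E_{Q_0}F\ge\epsilon/\ell$.
2. *For any adaptive procedure making at most $A/(432\ell^9\epsilon^2)$ pulls at a site, the transcripts under $Q_0$ and $Q_1$ are within total variation $2^{1-\ell}$.*

A staged algorithm can steer visits toward chosen sites. The following lemma limits this ability, and it is where $W_s$ arises.

**Lemma 3.** *Let $n\ge2\cdot3^m\ell$. Call an $m$-set exposed if one of its sites is visited more than $n$ times. For every $s$-stage algorithm and every instance (3), the expected fraction of exposed sets is at most*

$$\frac{4m(9m)^m\,T}{nW_s}+2^{-32}.$$

### 4.2 Regret Lower Bound

**Theorem 2.** *For every $m$ there is $c_m>0$ with the following property. Let $D>m$, $X\ge2$, $A\ge2$, $1\le s\le m$ and $T\ge A(DX)^{3m}$. Every $s$-stage algorithm has an instance on which*

$$\mathbb E\operatorname{Reg}_T\ge c_m\frac{\sqrt{AW_sT}}{\log^{6m}(DX)}.$$

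*This holds even when $p$ is a known product distribution and all costs are zero.*

For fixed $m$ and these horizons, Theorem 1 with $\delta=1/T$ and Theorem 2 show that the minimax regret of $s$-stage algorithms is $\tilde\Theta(\sqrt{AW_sT})$.

## 5 Illustrative Results

Take $D=X$, $m=6$ and constant $A$. Up to logarithms, each bound has the form $\sqrt{D^{\kappa}T}$.

| Bound | Stages | $\kappa$ |
|---|---|---|
| Sim-OOS | 1 | 18 |
| Seq-OOS (also valid against the sequential oracle) | 6 | 14 |
| General MDP and game-tree algorithms | any | 12 |
| Minimax | 1 | 12 |
| Minimax | 2 | 9 |
| Minimax | 3, 4 or 5 | 8 |
| Minimax | 6 | 7 |

Formula (1) also tells the decision-maker how to size the stages. Let $D=X^2$ and $m=3$, so that $W_1=X^9$ and $W_3=X^7$. Ordering one test and then two gives $X^8$. Ordering two tests and then one gives $X^7$, which is already the fully sequential rate.

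## 6 Conclusions

We determined how far the guarantee of Sim-OOS can be improved with any given number of observation stages. With $D=X$ and enough stages, the number of partial states in the bound is replaced by roughly its square root. The logarithmic factors depend on $m$, and the constants are too large for practical use. Our results do not determine the minimax regret for growing $m$, for short horizons, or against the sequential oracle.

# Supplementary Material

## A Proof of Lemma 1

In this section $p$ is the row distribution. Fix a column $j^*$ attaining $v=\max_j\mathbb E_p\,v(x,j)$. Levels never decrease. They stay in $[0,1]$, because a successful trial has average payoff at least $b+2h$.

Call a slot *ripe* if its recorded level satisfies $b+3h\le v(x,j^*)$. For each slot, let $q$ be the fraction of $j^*$-balls in the urn when it begins. Let $b_k$ denote the levels at the start of round $k$.

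### A.1 Five events

**(E1)** The learner of every trial satisfies (2). There are at most $T$ trials, so this fails with probability at most $T\gamma$. On (E1), every completed ripe slot that draws $j^*$ succeeds.

**(E2)** The mixture from every successful trial has value at least $b+h$. Such a trial has $n=\lceil C/h^2\rceil$ plays and average payoff at least $b+2h$. By the Azuma–Hoeffding inequality, the probability that a given trial completes with average payoff more than $\sqrt{L/(2n)}\le h$ above the average value of its policies is at most $e^{-L}$. On (E2), the incumbent of row $x$ always has value at least $b(x)$.

**(E3)** In every completed round, with length $N$ and parameter $\epsilon$, the empirical row distribution satisfies $\|\hat p-p\|_1\le\epsilon/L$. Indeed, McDiarmid's inequality gives $\|\hat p-p\|_1\le\sqrt{S/N}+\sqrt{2L/N}$ except with probability $e^{-L}$, and $N\ge L^4S/\epsilon^2$.

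**(E4)** For every time interval, the ripe slots that begin and end in it satisfy $\sum q\le2(H+L)$, where $H$ counts those that draw $j^*$. To prove this, condition on the whole row sequence. This fixes the start and end of every slot. Ripeness and $q$ are determined before the draw, and a Bernoulli($q$) variable $B$ has $\mathbb Ee^{-B}\le e^{-q/2}$. Hence $\mathbb E\exp(\frac12\sum q-H)\le1$, and each of the at most $T^2$ intervals fails with probability at most $e^{-L}$.

**(E5)** For time $t$ in round $k$, put $\xi_t=b_k(x_t)-\mathbb E_pb_k+\xi_t'$. Here $\xi'_t$ is the payoff minus the incumbent's value if the incumbent is played, and zero otherwise. These are martingale differences bounded by 2. The event is that $\sum_{t\le n}\xi_t\ge-\sqrt{8Ln}$ for all $n\le T$. Each $n$ fails with probability at most $e^{-L}$.

The total failure probability is at most $T\gamma+(3T+T^2)e^{-L}\le5T^2\gamma$. From now on, assume all five events.

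### A.2 Progress in one round

Fix a completed round with length $N$ and parameter $\epsilon$, so that $N\epsilon^2=LCM$. Let $b$ and $b'$ be the levels at its start and end. Let $\Sigma$ count its successes and $G$ its completed ripe slots. Put $N_x=N\hat p(x)$ and $g(x)=v(x,j^*)-b'(x)$.

*A large deficit gives many ripe slots.* Suppose $g(x)\ge3\epsilon$. Since $2^{L-1}\epsilon\ge1$, some lane has $g(x)/6<h\le g(x)/3$. All slots of this lane are ripe. As $\tau_h\le2C/(\epsilon h)$, the lane completes at least

$$\Big\lfloor\frac{N_x}{L\tau_h}\Big\rfloor\ge\frac{\hat p(x)Mg(x)}{12\epsilon}-1$$

slots. Summing over rows gives

$$G\ge\frac M{12\epsilon}\big(\mathbb E_{\hat p}\,g-3\epsilon\big)-S.\tag{4}$$

*Many ripe slots give many successes.* Let era $i$ be the interval of times in the round at whose start the urn has between $2^i$ and $2^{i+1}-1$ balls for $j^*$. There are at most $L$ eras.

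At most one ball is added per time step. By (E1), at most $2^i$ ripe slots contained in era $i$ draw $j^*$. Every slot that begins in era $i$ has $q\ge2^i/(K+\Sigma)$. By (E4), era $i$ therefore contains at most $2(1+L2^{-i})(K+\Sigma)$ ripe slots. At most $SL$ slots are in progress when an era ends. Summing over eras gives

$$G\le6L(K+\Sigma)+SL^2.\tag{5}$$

*Many successes raise the average level.* The slots of one lane are disjoint in time. Thus lane $h$ of row $x$ has at most $(b'(x)-b(x))/h$ successes.

If this lane completes any slot, then $\lceil N_x/L\rceil\ge\tau_h\ge2$. Hence $N_x/L\ge\tau_h/2\ge C/(2\epsilon h)$, that is, $1/h\le2\hat p(x)M/\epsilon$. Summing the geometric series over such lanes, and then summing over rows, gives

$$\Sigma\le\frac{4M}\epsilon\,\mathbb E_{\hat p}(b'-b).\tag{6}$$

Since $S+6LK+SL^2\le2M$, inequalities (4)–(6) give

$$\mathbb E_{\hat p}\,g\le27\epsilon+288L\,\mathbb E_{\hat p}(b'-b).$$

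Put $d_k=v-\mathbb E_pb_k$. By (E3), $d_{k+1}\le316\epsilon_k+288L(d_k-d_{k+1})$. As $d_k\ge d_{k+1}$ and $288L\le1/\lambda-1$, we obtain

$$d_{k+1}\le(1-\lambda)d_k+316\lambda\epsilon_k.$$

Now $d_1\le1=\epsilon_1$ and $\epsilon_{k+1}\ge(1+\lambda)^{-1/2}\epsilon_k\ge(1-\lambda/2)\epsilon_k$. Induction gives

$$d_k\le632\,\epsilon_k.\tag{7}$$

### A.3 Total payoff

Consider the shortfall $\sum(b-y_t)$ of a trial at any moment. The trial passed its test before its latest play, so the shortfall is at most

$$1+\max_{i\ge0}\big(\sqrt{Ci}-3hi\big)\le1+\frac C{12h}\le\frac Ch.$$

In round $k$, the same bound holds for the shortfall relative to $b_k(x)\le b$.

Since $C/h\le\epsilon_k\tau_h$, the completed slots of round $k$ contribute at most $\epsilon_kN_k$. Unfinished slots contribute at most $2SC/\epsilon_k\le\epsilon_kN_k$. If time $n$ lies in round $k(n)$, then (E2), (E5) and (7) give

$$nv-\sum_{t\le n}y_t\le634\sum_{k\le k(n)}\epsilon_kN_k+\sqrt{8Ln}.$$

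We have $\lambda N_1\ge2$, so $N_{k+1}\ge(1+\lambda/2)N_k$. For $n>N_1$ we also have $N_{k(n)}\le2n$. Therefore

$$\sum_{k\le k(n)}\epsilon_kN_k=\sqrt{LCM}\sum_{k\le k(n)}\sqrt{N_k}=O\big(L\sqrt{LCMn}\big)=O\Big(\sqrt{L^5(S+K)Cn}\Big).$$

For $n\le N_1$, the regret is at most $n\le\sqrt{LCMn}$. ∎

## B Proof of Theorem 1

Use the payoff $y_t=(m+r_t-\sum_{i\in\mathcal I_t}c_i)/(m+1)\in[0,1]$. All partial states below have positive probability. For a partial state $\psi$ on a subset of $\mathcal I$, let $v_{\mathcal I}(\psi)$ be the conditional mean payoff of observing $\mathcal I$ and taking the best action. We apply Lemma 1 at $s+2$ levels.

*Actions.* Fix a state $\psi$ on $\mathcal I$. By Hoeffding's inequality, repeating one action is an $(L,e^{-L})$-learner for that action's mean payoff. Splice on the $1\times A$ table of actions is then a learner for $v_{\mathcal I}(\psi)$.

*Stages $l=s,\dots,1$.* Fix a level-$l$ bundle $\mathcal B$ and a state $\psi$ on its prefix $\mathcal I^{l-1}$. The associated task draws $\Phi$ conditionally on $\psi$ and observes $\mathcal I^l\setminus\mathcal I^{l-1}$, skipping the request if this set is empty. We construct a learner for the benchmark $\max_{\mathcal I\in\mathcal B}v_{\mathcal I}(\psi)$.

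The task is a table whose rows are the at most $S_l$ extensions $\psi'$ of $\psi$. For $l=s$ it has one column, which holds the action tasks, and Lemma 1 gives the required benchmark. For $l<s$ its columns are the at most $S_l$ level-$(l+1)$ bundles $\mathcal B'\subseteq\mathcal B$. Lemma 1 then gives the benchmark

$$\max_{\mathcal B'}\mathbb E\Big[\max_{\mathcal I\in\mathcal B'}v_{\mathcal I}(\psi')\ \Big|\ \psi\Big]\ \ge\ \max_{\mathcal I\in\mathcal B}v_{\mathcal I}(\psi).$$

In both cases $C$ grows by a factor of at most $2c_0L^5S_l$.

*Root.* Let $P_l$ be the number of level-$l$ bundles. Urn-OS is Splice on the $1\times P_1$ table of level-1 bundles. Its benchmark is $(m+\rho_m^*)/(m+1)$, and its failure probability is at most $(5T^2)^{s+2}e^{-L}\le\delta$. Since $\prod_lS_l=X^m$, its constant satisfies

$$C\le L\,(2c_0L^5)^{s+2}A\,P_1X^m.$$

There are at most $2D^{m_l}$ distinct prefixes $\mathcal I^l$. Hence $P_s\le2D^m$ and $P_l\le P_{l+1}/S_l+2D^{m_l}$. It follows that $P_sX^{m-m_{s-1}}\le2W_s$ and

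$$P_lX^{m-m_{l-1}}\le P_{l+1}X^{m-m_l}+2W_s.$$

Thus $P_1X^m\le2sW_s$. The regret is at most $(m+1)\sqrt{CT}$, and $(5s+11)/2\le3s+5$. ∎

## C Proof of Lemma 2

### C.1 Two mixtures of coins

Let $Z+\ell\sim\mathrm{Bin}(2\ell,\frac12)$. Let $\nu_{\rm even}$ and $\nu_{\rm odd}$ be the laws of $\zeta=Z^2\in[0,\ell^2]$ given the parity of $Z$. Each parity has probability $\frac12$. For $j<\ell$,

$$\sum_z(-1)^z\binom{2\ell}{\ell+z}z^{2j}=0,$$

because this is a difference of order $2\ell$ of a polynomial of lower degree. So the two laws share all moments of order less than $\ell$. Moreover, $\nu_{\rm odd}(0)=0$ and $\nu_{\rm even}(0)=2\binom{2\ell}\ell4^{-\ell}\ge\ell^{-1/2}$.

**Claim.** *Let $q:[0,\ell^2]\to[0,1]$ be affine, and suppose $(q(\zeta)-q_0)^2\le\eta\,q_0(1-q_0)$ for some $q_0\in(0,1)$ and all $\zeta$. Draw $\zeta$ and toss a $q(\zeta)$-coin $n$ times. If $n\eta\le1$, the laws of the tosses under $\nu_{\rm even}$ and $\nu_{\rm odd}$ are within total variation $2^{-\ell}$.*

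*Proof.* Put $\chi(y)=(y-q_0)/\sqrt{q_0(1-q_0)}$ and $w=\chi(q(\zeta))$. Then $w$ is affine in $\zeta$ and $w^2\le\eta$. Given $\zeta$, the density of the tosses relative to $\mathrm{Ber}(q_0)^n$ is $\prod_i(1+w\chi(y_i))$. The products of the $\chi(y_i)$ over subsets of indices are orthonormal. The squared $L^2$ distance between the two mixture densities is therefore

$$\sum_{j}\binom nj\big(\mathbb E_{\rm even}w^j-\mathbb E_{\rm odd}w^j\big)^2\le4\sum_{j\ge\ell}\frac{(n\eta)^j}{j!}\le\frac8{\ell!}.$$

The total variation is at most $\sqrt{2/\ell!}\le2^{-\ell}$. ∎

### C.2 Few actions: $A<\ell^5$

Set $\theta(1)=\epsilon(\zeta-1)$ and $\theta(a)=0$ for $a>1$. Let $Q_1$ use $\nu_{\rm even}$ and $Q_0$ use $\nu_{\rm odd}$. Then

$$F(\theta)=\tfrac\epsilon2|\zeta-1|=\tfrac\epsilon2(\zeta-1)+\epsilon\mathbf 1\{\zeta=0\},$$

so $\Delta\ge\epsilon/\sqrt\ell$. Only action 1 is informative. The claim with $q_0=\frac12$ and $\eta=4\epsilon^2\ell^4$ proves part 2, since $A/(432\ell^9\epsilon^2)\le1/\eta$.

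### C.3 Many actions: $A\ge\ell^5$

Set $\theta(A)=0$ and $\theta(a)=\epsilon B_a$ for $a<A$. Given $\zeta$, the bits $B_a$ are independent $\mathrm{Ber}(\ell\zeta/A)$. Now let $Q_1$ use $\nu_{\rm odd}$ and $Q_0$ use $\nu_{\rm even}$.

Here $F=\epsilon/2$ unless all bits vanish, in which case $F=0$. All bits vanish with probability at most $e^{-\ell/2}$ under $Q_1$ and at least $\ell^{-1/2}$ under $Q_0$. Hence $\Delta\ge\frac\epsilon2(\ell^{-1/2}-e^{-\ell/2})\ge\epsilon/\ell$.

For part 2, we simulate the procedure while reading few of the bits. Put $\alpha=1/(6\ell^3)$ and $n_0=\lfloor\alpha^2/(2\epsilon^2)\rfloor$. By Pinsker's inequality, $\mathrm{Ber}(\frac12)^{n_0}$ and $\mathrm{Ber}(\frac12+\epsilon)^{n_0}$ are within total variation $\sqrt{2n_0\epsilon^2}\le\alpha$. They can therefore be written as $(1-\alpha)R+\alpha R_0$ and $(1-\alpha)R+\alpha R_1$, with a common distribution $R$.

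Mark each action $a<A$ independently with probability $\alpha$, and generate its rewards as follows.

- If $a$ is marked, read $B_a$ at once and draw its first $n_0$ rewards from $R_{B_a}$.
- If $a$ is unmarked, draw its first $n_0$ rewards from $R$. Read $B_a$ only at its $(n_0+1)$th pull.

In both cases, later rewards are independent with the true mean. This simulation is exact.

More than $2\alpha A$ actions are marked with probability at most $e^{-\alpha A/3}\le2^{-\ell}$. The number of actions pulled more than $n_0$ times is at most

$$\frac A{432\ell^9\epsilon^2}\cdot\frac{2\epsilon^2}{\alpha^2}=\alpha A.$$

Fix a set of at most $2\alpha A$ marks. The transcript is then a function of independent randomness and at most $3\alpha A$ bits. Given $\zeta$, these bits, in the order read, are independent $\mathrm{Ber}(\ell\zeta/A)$. The claim applies with $q_0=\ell^3/A$ and $\eta=2\ell^3/A$, since $3\alpha A\eta=1$. The total variation is therefore at most $2^{-\ell}+2^{-\ell}$. ∎

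## D Proof of Lemma 3

Describe a request by a triple $R=(J,w,J')$. Here $J$ is the set already observed, $w=U_J$, and $J'\supsetneq J$ is the set observed after the request. Let $N(R)$ count the times at which $R$ is made, so that $\sum_RN(R)\le mT$.

Call $R$ *wide* if $D^{|J'|}X^{m-|J|}\ge W_s$. By (1) and the monotonicity of $W_s$, every time step that visits a site includes a wide request.

Call $R$ *compatible* with the site $e=(\mathcal I,u)$ if $J'\subseteq\mathcal I$ and $w=u_J$. A site has at most $3^m$ compatible requests. For such a pair, let $H(R,e)$ count the times at which $R$ is made and $U_{\mathcal I}=u$.

When $R$ is made, the labels outside $J$ are uniform and independent of the past. So $U_{\mathcal I}=u$ has conditional probability $\pi=Y^{-(m-|J|)}$. A Bernoulli($\pi$) variable $B$ has $\mathbb E\exp(B)\le\exp(2\pi)$, so $\mathbb E\exp\big(H(R,e)-2\pi N(R)\big)\le1$. There are at most $(3DX)^m$ compatible pairs. Except with probability $(3DX)^m\exp(-\ell)\le2^{-32}$, all of them satisfy

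$$H(R,e)\le2Y^{-(m-|J|)}N(R)+\ell.$$

Assume this, and let $\mathcal I$ be exposed through the site $e$. Some wide compatible request has $H(R,e)>n/3^m\ge2\ell$. Using $Y\ge X/3$ and wideness, we get

$$N(R)\ge\frac{nY^{m-|J|}}{4\cdot3^m}\ge\frac{nW_s}{4\cdot9^m\,D^{|J'|}}.\tag{8}$$

So every exposed set contains the set $J'$ of a request satisfying (8). For one such request, the fraction of $m$-sets that contain $J'$ is at most

$$(m/D)^{|J'|}\le\frac{4(9m)^mN(R)}{nW_s}.$$

Summing over requests proves the lemma. ∎

## E Proof of Theorem 2

Write $K=\binom Dm\ge2$.

### E.1 Many states: $Y\ge\ell^8$

Choose $n$ and $\epsilon$ by

$$n=\frac{128\,m(9m)^m\,T}{W_s}=\frac A{432\,\ell^9\epsilon^2}.$$

Since $T/W_s\ge A(DX)^{2m}$ and $X\ge\ell$, we have $n\ge2\cdot3^m\ell$ and $K\epsilon\ell^2\le\frac14$. Thus Lemmas 2 and 3 apply, and the means in (3) lie in $[0,1]$.

Under $\mathbb P_0$, draw all sites independently from $Q_0$. Under $\mathbb P_{\mathcal I}$, draw the sites of $\mathcal I$ from $Q_1$ instead. Let $N_{\mathcal I}$ count the times with $\mathcal I_t=\mathcal I$.

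*The algorithm does not find the planted set.* Stop the run just before the pull that would expose $\mathcal I$. Replace the sites of $\mathcal I$ one at a time and apply Lemma 2 to each. This shows that the stopped transcripts under $\mathbb P_0$ and $\mathbb P_{\mathcal I}$ are within total variation $Y^m2^{1-\ell}\le2^{-31}$.

Apply this to the statistic that equals 1 if the run is stopped and $N_{\mathcal I}/T$ otherwise:

$$\mathbb E_{\mathcal I}N_{\mathcal I}/T\le\mathbb E_0N_{\mathcal I}/T+\mathbb P_0(\mathcal I\text{ is exposed})+2^{-31}.$$

Averaging over $\mathcal I$ and using Lemma 3 gives

$$\frac1K\sum_{\mathcal I}\frac{\mathbb E_{\mathcal I}N_{\mathcal I}}T\le\frac12+\frac1{32}+2^{-32}+2^{-31}\le\frac9{16}.\tag{9}$$

*Adaptive use of the other sets does not compensate.* Put $f=\mathbb E_{Q_0}F\ge0$. A *line* consists of the $Y$ sites obtained by fixing an $m$-set and all but one of its labels. Call an instance drawn under $\mathbb P_{\mathcal I}$ *balanced* if the average of $F$ on every line is within $\Delta/8$ of its expectation. That expectation is $f+\Delta$ for lines of $\mathcal I$ and $f$ for all other lines.

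We have $0\le F\le\epsilon\ell^2$ and $\Delta\ge\epsilon/\ell$. By Hoeffding's inequality, a given line fails with probability at most $2\exp(-Y/(32\ell^6))\le2e^{-\ell}$. The instance is therefore unbalanced with probability at most $\iota=2m(DX)^me^{-\ell}$. By the choice of $\ell$,

$$\iota(1+\ell^3)\le2^{-32}(2/e)^\ell(1+\ell^3)\le\tfrac1{16}.$$

In a balanced instance, $\rho_m^*\ge\frac12+f+\frac78\Delta$. Now consider the moment at which the algorithm makes the request that completes an $m$-set. At least one observation in that set is still unseen. Whatever action follows, the conditional mean of $r_t-\frac12$ is at most the average of $F$ over the sites still possible. This is an average of line averages. It is at most $f+\Delta/8$ if the set is not $\mathcal I$, and at most $f+9\Delta/8$ if it is. Times with fewer than $m$ observations have mean reward $\frac12$.

The expected regret in a balanced instance is thus at least $\frac34\Delta T-\Delta\,\mathbb E[N_{\mathcal I}\mid\theta]$. In any instance it is at least $-\epsilon\ell^2T\ge-\Delta\ell^3T$. By (9), its average over $\mathcal I$ and $\theta$ is at least

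$$\Delta T\Big(\frac34-\frac9{16}-\iota(1+\ell^3)\Big)\ge\frac{\epsilon T}{8\ell}=\Omega_m\Big(\frac{\sqrt{AW_sT}}{\ell^{11/2}}\Big).$$

### E.2 Few states: $Y<\ell^8$

Now $W_s\le(DX)^m\le K(2m\ell^8)^m$, so the argument of Auer et al. (2002) suffices. Put $\epsilon=\sqrt{AK/(128T)}\le\frac14$. For each of the $AK\ge4$ pairs $(\mathcal I,a)$, define an instance by setting $\theta_{(\mathcal I,u)}(a)=\epsilon$ for all $u$ and all other entries to zero.

Let $N_{\mathcal I,a}$ count the times with $(\mathcal I_t,a_t)=(\mathcal I,a)$. The oracle earns $\frac12+\frac\epsilon2$, so the expected regret is at least $\epsilon(T/2-\mathbb E_{\mathcal I,a}N_{\mathcal I,a})$.

Let $\mathbb P_0$ now be the law of the transcript when $\theta=0$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_{\mathcal I,a})\le4\epsilon^2\,\mathbb E_0N_{\mathcal I,a}$. The inequalities of Pinsker and Jensen give

$$\frac1{AK}\sum_{\mathcal I,a}\mathbb E_{\mathcal I,a}N_{\mathcal I,a}\le\frac T{AK}+T\sqrt{\frac{2\epsilon^2T}{AK}}\le\frac{3T}8.$$

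Some instance therefore has expected regret at least $\epsilon T/8=\Omega_m(\sqrt{AW_sT}/\ell^{4m})$.

Since $\ell=O_m(\log(DX))$ and $\max(11/2,\,4m)\le6m$, the two cases prove the theorem. ∎
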